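# Product limit and fluctuations for Tsallis-INF with any number of arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsallis-INF is a standard bandit algorithm for environments that may be either stochastic or adversarial. Its stochastic regret is logarithmic, but the exact asymptotics are known only for two arms, where Riou and Honda showed that the estimated gap converges in law to the equilibrium of a jump process. They conjectured that with more arms the limit is a product of such equilibria.

We prove this conjecture for every learning-rate constant, with a polynomial rate, and without its hypothesis that the optimal arm is unique. We deduce that the expected regret is $\kappa\log T+b+o(1)$, where $\kappa$ is a sum of two-armed constants. We also prove that the pull counts of the suboptimal arms obey a strong law, and that their fluctuations converge to independent Brownian motions in logarithmic time. The rate, the constant term and the pathwise theorems are new even for two arms.

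## 1 Introduction

Multi-armed bandits are the basic model of learning from the consequences of one's own decisions. When losses are i.i.d., the optimal regret is logarithmic, with an explicit constant (Lai and Robbins, 1985). When they are chosen by an adversary, it grows like the square root of the horizon (Auer et al., 2002; Audibert and Bubeck, 2009). Algorithms designed for the first setting are understood in detail. Exact regret constants are known for index policies and Thompson sampling (Cappé et al., 2013; Kaufmann et al., 2012), as are limit theorems for their pull counts (Fan and Glynn, 2022; Han, 2026).

Less is known about algorithms that work in both settings, whose study began with Bubeck and Slivkins (2012). The best known of these is Tsallis-INF (Zimmert and Seldin, 2021). Its regret bounds were sharpened by Masoudian and Seldin (2021), and Ito (2021) and Jin et al. (2023) obtained logarithmic bounds with several optimal arms. For small learning rates, Zhan et al. (2025, 2026) studied the order of its instantaneous regret and of its probability of misidentifying the best arm. These works do not identify a limit law or an exact constant.

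Riou and Honda (2027) found both for two arms. The importance-weighted estimate of the gap never settles down. In logarithmic time it follows a jump process, and the equilibrium of that process determines the regret up to $o(\log T)$. For three or more arms with a unique optimum, they gave a heuristic argument that the estimated gaps become independent, each with its two-armed limit. This is their Conjecture 27.

In this paper we prove the conjecture, with a polynomial rate in Kolmogorov distance and with any number of optimal arms (Theorem 6). We then find the exact asymptotics of the instantaneous regret and expand the cumulative regret up to $o(1)$ (Theorem 7). Finally, we describe a single run of the algorithm by a strong law (Theorem 8) and a functional central limit theorem (Theorem 9). The main new ingredient is a Lyapunov function that controls all the arms at once: the amount by which the algorithm's normalising constant moves when the suboptimal arms are deleted.

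The results show that, to leading order, each suboptimal arm is treated as if it faced a single opponent with the optimal mean. The other suboptimal arms, the number of optimal arms and the shapes of their loss distributions affect neither its regret constant nor its limiting variance. These are asymptotic statements about a fixed instance, and they do not replace finite-time bounds.

Throughout, $C$ denotes a finite constant that may change from line to line. It may depend on the instance and on fixed exponents, but not on time or on the state. We write $\mathbf E_n$ for expectation given the first $n-1$ rounds, and $\pi(f)=\int f\,d\pi$. For vectors, $|z|$ is the $\ell_1$ norm, while $\le$ and the maximum $\vee$ act coordinatewise.

## 2 Tsallis-INF

At round $n$ the environment draws $\ell_n\in[0,1]^K$. The learner draws an arm $I_n$ from a probability vector $p_n$ and observes $\ell_{n,I_n}$. Put
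$$\hat\ell_{n,k}=\frac{\ell_{n,k}\mathbf 1\{I_n=k\}}{p_{n,k}},\qquad \hat L_n=\hat\ell_1+\dots+\hat\ell_n .$$
For a parameter $c>0$, Tsallis-INF takes $p_n$ to minimise
$$\langle p,\hat L_{n-1}\rangle-2a_n\sum_k\sqrt{p_k},\qquad a_n=\sqrt{n/c},$$
over the simplex. This corresponds to the learning rate $2\sqrt{c/n}$; Zimmert and Seldin (2021) use $c=1$. The optimality conditions give
$$p_{n,k}=\frac{a_n^2}{W_{n,k}^2},\qquad W_{n,k}=\hat L_{n-1,k}-x_n,$$
where the *normaliser* $x_n<\min_k\hat L_{n-1,k}$ makes these numbers sum to one.

Let $F_k$ be the law of $\ell_{n,k}$, with mean $\mu_k$. Set $\mu_*=\min_k\mu_k$ and $\Delta_k=\mu_k-\mu_*$. Write $O=\{k:\Delta_k=0\}$ and $S=\{k:\Delta_k>0\}$, and label the arms so that $1\in O$. Our objects of study are the estimated gaps, the pull counts and the regret:
$$X_n=\Big(\frac{\hat L_{n,i}-\hat L_{n,1}}n\Big)_{i\in S},\qquad N_i(T)=\sum_{n\le T}\mathbf 1\{I_n=i\},\qquad \mathrm{Reg}_T=\sum_{i\in S}\Delta_i\,\mathbf E N_i(T).$$

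It is easier to work with $Z_n=(W_{n,i}/n)_{i\in S}\in(0,\infty)^S$, because of the exact identity
$$p_{n,i}=\frac{\lambda(Z_{n,i})}{n},\qquad \lambda(z)=\frac1{cz^2}.\tag{1}$$
With $D_n=x_{n+1}-x_n$, one round consists of a possible jump followed by a small move:
$$Z^+_{n,i}=Z_{n,i}+\mathbf 1\{I_n=i\}\,cZ_{n,i}^2\,\ell_{n,i},\qquad Z_{n+1,i}=Z_{n,i}^+-\frac{Z_{n,i}^++D_n}{n+1}.\tag{2}$$
If $D_n$ could be replaced by $\mu_*$, coordinate $i$ would be a discretisation, with step sizes $1/n$, of the Markov process on $(0,\infty)$ with generator
$$A_if(z)=-(z+\mu_*)f'(z)+J_if(z),\qquad J_if(z)=\lambda(z)\,\mathbf E_{\ell\sim F_i}\big[f(z+cz^2\ell)-f(z)\big].\tag{3}$$
This is the process of Riou and Honda (2027). It follows $\dot z=-(z+\mu_*)$ and, at rate $\lambda(z)$, jumps to $z+cz^2\ell$ with $\ell\sim F_i$. We write $P^i_t$ for its semigroup. The generator of independent copies, one for each suboptimal arm, is $\mathcal L=\sum_{i\in S}A_i$, where $A_i$ acts on coordinate $i$.

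## 3 Assumptions and Stability Analysis

This section states our only assumption and three lemmas used in all the proofs.

### 3.1 Basic Assumptions

**Assumption 1.** *The loss vectors $\ell_n\in[0,1]^K$ are i.i.d., and $S$ is not empty.*

This assumption is in force throughout. The values of $K$ and $c$, and the number of optimal arms, are arbitrary. We use the following facts about the one-dimensional limit process.

**Proposition 2** (Riou and Honda, 2027, Theorem 1 and Corollary 8). *For $i\in S$, the generator (3) defines a non-explosive strong Markov process on $(0,\infty)$. There are a probability measure $\pi_i$ with full support and mean $\Delta_i$, a continuous function $C_i$, and $\varrho_i\in(0,1)$ such that*
$$\|P^i_t(z,\cdot)-\pi_i\|_{\rm TV}\le C_i(z)\varrho_i^t\qquad(z>0,\ t\ge0).$$

Define $\kappa_i=\pi_i(\lambda)$. We need three classes of test functions.

- $\mathcal D$ consists of the smooth functions on $(0,\infty)$ whose derivative has compact support. Note that $A_i$ maps $\mathcal D$ into $C_c^\infty(0,\infty)\subset\mathcal D$.
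- $\mathcal F$ consists of the $C^1$ functions with $|\varphi(z)|+|\varphi'(z)|\le C(1+z^{-q})$ for some $C$ and $q>0$.
- A $C^2$ function $f$ on $(0,\infty)^S$ is *$(B,r)$-regular* if, for all $i,j\in S$ and all $z$,
$$(1+z_i)\big(|\partial_if(z)|+|\partial_i\partial_jf(z)|\big)\le B\big(1+(\min_k z_k)^{-r}\big).$$
A function of one variable is regarded here as a function of one coordinate.

**Lemma 3 (Regularity).** *Fix $i\in S$ and omit it from the notation.*

*(a) For all $q>0$ we have $\pi(z^{-q})<\infty$. Moreover $\pi(Af)=0$ for $f\in\mathcal D$, and $\pi(I)\le C|I|^{1/2}$ for every interval $I$. There is $\beta>0$ with*
$$\|P_t(z,\cdot)-\pi\|_{\rm TV}\le C(z+1/z)e^{-\beta t}.$$

*(b) Let $f\in\mathcal D$ satisfy $\|A^kf\|_\infty\le B$ for $k=0,1,2$. Then $v_t=P_tf$ is $C^2$ in $z$, solves $\partial_tv_t=Av_t$, and satisfies $|\partial_tv_t|,|\partial_t^2v_t|\le B$. With $C$ independent of $f$ and $t$,*
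$$(1+z)|v_t'(z)|\le CB(1+z^{-3}),\qquad (1+z)|v_t''(z)|\le CB(1+z^{-6}).$$

*(c) For $\varphi\in\mathcal F$, the function $h=\int_0^\infty(P_t\varphi-\pi(\varphi))\,dt$ solves the Poisson equation $Ah=\pi(\varphi)-\varphi$. For some $B$ and $r\ge 2$ it is $(B,r)$-regular and $|h(z)|\le B(1+z^{-r})\log(2+z)$. For $\theta\in\{0,1\}$ and $k\in\{2,4\}$, the function*
$$\Gamma_k(z)=\lambda(z)\,\mathbf E_{\ell\sim F}\big[(\theta+h(z+cz^2\ell)-h(z))^k\big]\tag{4}$$
*belongs to $\mathcal F$.*

The proof is in Appendix A.

### 3.2 Stability

Replacing $D_n$ by $\mu_*$ is reasonable only while the optimal arms hold almost all the probability. Otherwise the drift of each coordinate depends on all the others, and can point towards zero. Ties add a second difficulty. Competition among the optimal arms perturbs $\mathbf E_nD_n$ by a term of order $n^{-1/2}$, which is not summable.

The next lemma deals with both difficulties. Put
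$$s_n=\sum_{i\in S}p_{n,i},\qquad G_n=G_n(\delta)=\Big\{\min_{i\in S}Z_{n,i}>2n^{-\delta}\Big\}.$$

**Lemma 4 (Stability).**

*(a) We have $|D_n|\le C$ and $|\mathbf E_nD_n-\mu_*|\le C(n^{-1/2}+s_n^{3/2})$. Also $\mathbf E|Z_n|\le C$ and $\mathbf EW_{n,1}\le C\sqrt n$.*

*(b) $\sum_n\mathbf E\,s_n^{3/2}<\infty$.*

*(c) For every $\delta\in(0,1/4]$, we have $\sum_n\mathbf P(G_n^c)<\infty$ and $n\mathbf P(G_n^c)\to0$.*

The proof is in Appendix B. It compares the normaliser with the one computed from the optimal arms alone, so that the terms caused by ties cancel. Treating the optimal arms as a separate block is also central to Ito (2021) and Jin et al. (2023). Other Lyapunov functions of the estimated gaps appear in Zhan et al. (2025, 2026) and Riou and Honda (2027).

Since $\delta$ can be arbitrarily small, part (c) lets us truncate any polynomial singularity at the origin.

**Lemma 5 (One step).** *Let $r\ge2$ and $0<\delta\le1/(4r)$. There are $C$ and $n_0$ such that the following holds for all $n\ge n_0$, all $B$, and every $(B,r)$-regular $f$. With $f_n(z)=f(z\vee n^{-\delta})$,*
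$$\mathbf E_n|f_n(Z_n^+)-f_n(Z_n)|\le CBn^{-3/4},\qquad |f_{n+1}(Z_{n+1})-f_n(Z_n^+)|\le CBn^{-3/4},\tag{5}$$
*and*
$$\Big|\mathbf E_nf_{n+1}(Z_{n+1})-f_n(Z_n)-\mathbf 1_{G_n}\frac{\mathcal Lf(Z_n)}n\Big|\le CB\Big(\frac{1+|Z_n|}{n^{5/4}}+\frac{\mathbf 1_{G_n^c}}{n^{3/4}}\Big).\tag{6}$$
*On $G_n$, the truncations have no effect at $Z_n$, $Z_n^+$ and $Z_{n+1}$.*

The proof is in Appendix C.

### 3.3 Scope of the analysis

We treat the importance-weighted estimator, which is the subject of the conjecture. The reduced-variance estimator of Zimmert and Seldin (2021) has a discontinuous baseline and is not covered. We do not describe how pulls are shared among tied optimal arms. The exponent $\rho$ and the constant $b$ below are not explicit.

## 4 Product Limit

A classical way to bound the weak error of a discretisation is to telescope along the semigroup of the limit process (Talay and Tubaro, 1990). Here the derivative bounds of Lemma 3 are uniform in time, so the comparison can run long enough for the limit process to mix.

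**Theorem 6 (Product limit).** *There is $\rho>0$ such that, for all $n\ge1$,*
$$\sup_{y\in\mathbb R^S}\Big|\mathbf P(X_n\le y)-\prod_{i\in S}\pi_i\big((-\infty,y_i]\big)\Big|\le Cn^{-\rho}.$$
*The same bound holds with $Z_n$ in place of $X_n$.*

When $O=\{1\}$, this proves Conjecture 27 of Riou and Honda (2027).

**Proof.** We may assume that $n$ is large. Choose $\beta$ valid in Lemma 3(a) for all $i\in S$, and set $\delta=\min(1/24,\beta/2)$.

**Smooth test functions.** For $i\in S$, let $f_i\in\mathcal D$ take values in $[0,1]$. Let $B\ge1$ bound $\|A_i^kf_i\|_\infty$ for all $i$ and $k\le2$. Set
$$u(t,z)=\prod_{i\in S}P_t^if_i(z_i).$$
By Lemma 3(b), $u(t,\cdot)$ is $(CB^2,6)$-regular, $\partial_tu=\mathcal Lu$, and $|\partial_tu|+|\partial_t^2u|\le CB^2$.

Let $m=\lceil\sqrt n\rceil$. For $m\le k\le n$ put
$$t_k=\sum_{j=k}^{n-1}\frac1j,\qquad u_k=u(t_k,Z_k\vee k^{-\delta}).$$
Taylor's formula in time gives
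$$u(t_k,z)-u(t_{k+1},z)=\frac{\mathcal Lu(t_{k+1},z)}k+O(B^2k^{-2}),$$
and this difference is always $O(B^2/k)$. We use the first estimate on $G_k$ and the second on $G_k^c$. Together with (6) for $f=u(t_{k+1},\cdot)$ and the bound $\mathbf E|Z_k|\le C$, they give
$$|\mathbf Eu_{k+1}-\mathbf Eu_k|\le CB^2\big(k^{-5/4}+k^{-3/4}\mathbf P(G_k^c)\big).$$
Summing and using Lemma 4(c), we obtain $|\mathbf Eu_n-\mathbf Eu_m|\le CB^2m^{-1/4}$.

Since $t_m\ge\log(n/m)$, Lemma 3(a) gives
$$\Big|\mathbf Eu_m-\prod_i\pi_i(f_i)\Big|\le C\big(\mathbf E|Z_m|+m^\delta\big)(m/n)^\beta\le Cn^{-\beta/4}.$$
Hence, with $C$ independent of the $f_i$,
$$\Big|\mathbf E\prod_if_i(Z_{n,i}\vee n^{-\delta})-\prod_i\pi_i(f_i)\Big|\le C\big(B^2n^{-1/8}+n^{-\beta/4}\big).\tag{7}$$

**Distribution functions.** Let $\varepsilon=n^{-\alpha}$ with $0<\alpha\le\delta$, and suppose first that $y\in[2\varepsilon,1/\varepsilon]^S$. Bound the indicator of $(0,y_i]$ from above and below by smooth steps. These pass from $1$ to $0$ on $[y_i,y_i+\varepsilon]$ and $[y_i-\varepsilon,y_i]$ respectively, and have $k$th derivatives of order $\varepsilon^{-k}$.

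The steps are constant on $(0,\varepsilon]$, so the truncation in (7) does not affect them. Their images under $A_i$ and $A_i^2$ are supported in $[\varepsilon/(1+c)^2,2/\varepsilon]$. We can therefore take $B=C\varepsilon^{-q_0}$ for an absolute constant $q_0$. Choose $\alpha$ so small that $B^2n^{-1/8}\le Cn^{-1/16}$.

By Lemma 3(a), smoothing changes the product of the $\pi_i$-integrals by at most $C\sqrt\varepsilon$. Thus the two distribution functions differ at $y$ by at most
$$C\big(n^{-1/16}+n^{-\beta/4}+\sqrt\varepsilon\big).\tag{8}$$

Now let $y$ be arbitrary. Lowering to $1/\varepsilon$ the coordinates that exceed it changes each distribution function by at most $C\varepsilon$, by Markov's inequality. If some coordinates are below $2\varepsilon$, raise them to $2\varepsilon$. Monotonicity and the case already treated then bound both distribution functions by (8). This proves the claim for $Z_n$.

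**From $Z_n$ to $X_n$.** We have $X_{n,i}=((n+1)Z_{n+1,i}-W_{n+1,1})/n$. Lemma 4(a) gives $\mathbf E|X_n-Z_{n+1}|\le Cn^{-1/2}$, so
$$\mathbf P(|X_n-Z_{n+1}|>n^{-1/4})\le Cn^{-1/4}.$$
Shifting each coordinate of $y$ by $n^{-1/4}$ changes the limiting distribution function by at most $Cn^{-1/8}$. The claim for $X_n$ follows. ∎

## 5 Regret and Law of Large Numbers

By (1), the regret is governed by the unbounded function $\lambda$, so we first extract moments from Theorem 6. Let $q>0$ and $0<\delta\le\rho/(2q)$. The function $(z\vee n^{-\delta})^{-q}$ has total variation $n^{\delta q}\le n^{\rho/2}$. Its $\pi_i$-integral differs from $\pi_i(z^{-q})$ by at most $n^{-\delta}\pi_i(z^{-q-1})$. Integration by parts therefore gives
$$\big|\mathbf E(Z_{n,i}\vee n^{-\delta})^{-q}-\pi_i(z^{-q})\big|\le C(n^{-\rho/2}+n^{-\delta}).\tag{9}$$

**Theorem 7 (Regret).** *For every $i\in S$,*
$$n\,\mathbf P(I_n=i)\to\kappa_i,\qquad\sum_{n\ge1}\Big|\mathbf P(I_n=i)-\frac{\kappa_i}n\Big|<\infty.$$
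*Consequently there is $b\in\mathbb R$ such that*
$$\mathrm{Reg}_T=\Big(\sum_{i\in S}\Delta_i\kappa_i\Big)\log T+b+o(1).$$

**Proof.** Take $\delta=\min(\rho,1)/4$. Since $\lambda(Z_{n,i})=np_{n,i}\le n$,
$$0\le np_{n,i}-\lambda(Z_{n,i}\vee n^{-\delta})\le n\mathbf 1_{G_n^c}.$$
By (9) with $q=2$,
$$|n\mathbf Ep_{n,i}-\kappa_i|\le Cn^{-\delta}+n\mathbf P(G_n^c).$$
Lemma 4(c) gives the first two claims. The last follows because $\sum_{n\le T}1/n-\log T$ converges. ∎

We now turn to a single run. By (1), the compensator of $N_i(T)$ is a sum along the trajectory, weighted by the step sizes $1/n$. For decreasing-step discretisations of diffusions, such sums were analysed by Lamberton and Pagès (2002) and, with a randomly estimated drift, by Teh et al. (2016). We use their decomposition, through the Poisson equation, into a martingale and a remainder.

**Theorem 8 (Strong law).** *For $i\in S$ and $\varphi\in\mathcal F$, almost surely,*
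$$\frac1{\log T}\sum_{n\le T}\frac{\varphi(Z_{n,i})}n\to\pi_i(\varphi),\qquad \frac{N_i(T)}{\log T}\to\kappa_i .$$

**Proof.** Every element of $\mathcal F$ is a difference of two nonnegative elements, so assume $\varphi\ge0$. We treat the two statements together.

- For the first, let $\theta=0$ and $\Lambda_T=\sum_{n\le T}\varphi(Z_{n,i})/n$.
- For the second, let $\theta=1$, $\varphi=\lambda$ and $\Lambda_T=N_i(T)$.

In both cases $\Lambda_T$ is nondecreasing. Let $h,\Gamma_2,\Gamma_4$ be as in Lemma 3(c); constants may now depend on $\varphi$. Choose $\delta$ small enough that Lemma 5 applies to $h$ and that (9), together with $\mathbf E|Z_n|\le C$, gives
$$\sup_n\mathbf E\big[\mathbf 1_{G_n}(h^2+\Gamma_2+\Gamma_4)(Z_{n,i})\big]<\infty.\tag{10}$$

**Decomposition.** For $n\ge n_0$ put
$$\xi_n=\mathbf 1_{G_n}\big(\theta\mathbf 1\{I_n=i\}+h(Z_{n+1,i})-h(Z_{n,i})\big),\qquad d_n=\xi_n-\mathbf E_n\xi_n,$$
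and let $M_T=\sum_{n=n_0}^Td_n$. By (1), (6) and the Poisson equation,
$$\mathbf E_n\xi_n=\frac{\mathbf 1_{G_n}}n\big(\theta\lambda(Z_{n,i})+\pi_i(\varphi)-\varphi(Z_{n,i})\big)+R_n,\qquad\sum_n\mathbf E|R_n|<\infty.$$
By Lemma 4(c) and the Borel–Cantelli lemma, almost surely $G_n$ holds for all large $n$. Summing over $n$, we get in both cases
$$\Lambda_T=\pi_i(\varphi)\log T+M_T-h(Z_{T+1,i})+O(1)\quad\text{almost surely}.\tag{11}$$

**Martingale term.** Let
$$\zeta_n=\mathbf 1_{G_n}\mathbf 1\{I_n=i\}\big(\theta+h(Z_{n,i}^+)-h(Z_{n,i})\big).$$
On $G_n$ we have $p_{n,i}\le Cn^{2\delta-1}\le Cn^{-3/4}$. Hence (5) gives
$$\mathbf E_n|\zeta_n|\le Cn^{-3/4},\qquad|d_n-\zeta_n|\le Cn^{-3/4}.\tag{12}$$
Also $\mathbf E_n\zeta_n^k=\mathbf 1_{G_n}\Gamma_k(Z_{n,i})/n$ for $k=2,4$. With (10), this yields
$$\mathbf E_nd_n^2=\mathbf 1_{G_n}\frac{\Gamma_2(Z_{n,i})}n+O(n^{-3/2}),\qquad\mathbf Ed_n^2+\mathbf Ed_n^4\le\frac Cn.\tag{13}$$
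Thus $\sum_{n\ge2}\mathbf Ed_n^2/\log^2n<\infty$. Martingale convergence and Kronecker's lemma give $M_T/\log T\to0$ almost surely.

**Boundary term.** Let $T_k=\lceil\exp(k^{3/2})\rceil$. By (10), for every $\varepsilon>0$,
$$\mathbf P\big(G_{T_k+1}\cap\{|h(Z_{T_k+1,i})|>\varepsilon k^{3/4}\}\big)\le C\varepsilon^{-2}k^{-3/2}.$$
This is summable, so $h(Z_{T_k+1,i})=o(\sqrt{\log T_k})$ almost surely. Moreover,
$$\log T_{k+1}-\log T_k=O(k^{1/2})=o(\sqrt{\log T_k}).$$
Since $\Lambda_T$ is nondecreasing, (11) shows that almost surely, for $T_k\le T<T_{k+1}$,
$$M_{T_k}-o(\sqrt{\log T})\le\Lambda_T-\pi_i(\varphi)\log T\le M_{T_{k+1}}+o(\sqrt{\log T}).\tag{14}$$
Dividing by $\log T$ completes the proof. ∎

## 6 Fluctuations and Central Limit Theorem

A pull of arm $i$ adds one to its count, and also changes the rate of its future pulls. The second effect is measured by the solution $h_i$ of $A_ih_i=\kappa_i-\lambda$ given by Lemma 3(c). The limiting variance combines the two effects:
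$$\sigma_i^2=\int\lambda(z)\,\mathbf E_{\ell\sim F_i}\big[(1+h_i(z+cz^2\ell)-h_i(z))^2\big]\,\pi_i(dz).$$

**Theorem 9 (Fluctuations).** *We have $0<\sigma_i^2<\infty$ for every $i\in S$. As $T\to\infty$,*
$$\Big(\frac{N_i(\lfloor T^t\rfloor)-\kappa_i\,t\log T}{\sqrt{\log T}}\Big)_{i\in S,\ t\in[0,1]}\Longrightarrow\big(\sigma_iB_i(t)\big)_{i\in S,\ t\in[0,1]}$$
*in the Skorokhod space, where the $B_i$ are independent standard Brownian motions. In particular,*
$$\frac{\sum_{n\le T}\Delta_{I_n}-\mathrm{Reg}_T}{\sqrt{\log T}}\Longrightarrow\mathrm N\Big(0,\sum_{i\in S}\Delta_i^2\sigma_i^2\Big).$$

**Proof.** Use the construction in the proof of Theorem 8 with $\theta=1$, $\varphi=\lambda$ and one value of $\delta$ for all arms. Add the index $i$ to $d_n,\zeta_n,M_T$ and $\Gamma_2$. Then $\sigma_i^2=\pi_i(\Gamma_{2,i})$, which is finite by Lemma 3.

**Martingale term.** Since $\Gamma_{2,i}\in\mathcal F$, Theorem 8 and (13) give, for every $t\ge0$,
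$$\frac1{\log T}\sum_{n\le T^t}\mathbf E_nd_{n,i}^2\to t\sigma_i^2\quad\text{almost surely}.$$
Only one arm is pulled in each round, so $\zeta_{n,i}\zeta_{n,j}=0$ for $i\ne j$. By (12), it follows that $|\mathbf E_nd_{n,i}d_{n,j}|\le Cn^{-3/2}$, which is summable. Finally, (13) gives
$$\frac1{\log^2T}\sum_{n\le T^t}\mathbf Ed_{n,i}^4\to0.$$

The martingale functional central limit theorem (Jacod and Shiryaev, 2003, Theorem VIII.3.33) applies to square-integrable martingale difference arrays in $\mathbb R^d$. If the Lindeberg condition holds and the summed conditional covariances converge in probability to $t\Sigma$ for each $t$, the partial sums converge to Brownian motion with covariance $\Sigma$. The fourth-moment bound implies the Lindeberg condition. Hence $(M_{\lfloor T^t\rfloor,i}/\sqrt{\log T})_{i\in S}$ converges to $(\sigma_iB_i(t))_{i\in S}$ on $[0,2]$.

**Remainder.** For $n\le T$, let $k$ satisfy $T_k\le n<T_{k+1}$. The ratio $(\log T_{k+1}-\log T_k)/\log T$ tends to zero uniformly in $n$. The limit just obtained has continuous paths, so
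$$\max_{n\le T}\frac{|M_{T_k,i}-M_{n,i}|+|M_{T_{k+1},i}-M_{n,i}|}{\sqrt{\log T}}\to0$$
in probability. By (14), the same holds for $\max_{n\le T}|N_i(n)-\kappa_i\log n-M_{n,i}|/\sqrt{\log T}$. This proves the functional limit. The statement about the regret follows by taking $t=1$ and using Theorem 7.

**Positivity.** Suppose that $\sigma_i=0$. Since $\Gamma_{2,i}$ is continuous and $\pi_i$ has full support, $\Gamma_{2,i}$ vanishes everywhere. Thus $J_ih_i=-\lambda$, and the Poisson equation reduces to $(z+\mu_*)h_i'(z)=-\kappa_i$. Substituting this into $J_ih_i=-\lambda$ gives
$$\kappa_i\,\mathbf E_{\ell\sim F_i}\log\Big(1+\frac{cz^2\ell}{z+\mu_*}\Big)=1\qquad\text{for all }z>0.$$
The left side tends to zero as $z\to0$, a contradiction. ∎

## 7 Illustrations

We give two consequences that do not require computing $\pi_i$.

### 7.1 Explicit bounds on the regret constant

Let $m_i$ be the second moment of $F_i$. The inequalities $1/(1+u)\ge1-u$ and $\log(1+u)\ge u-u^2/2$, for $u\ge0$, give
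$$A_i(1/z)\le-\frac{\Delta_i}{z^2}+\frac{1+cm_i}z,\qquad A_i(-\log z)\le-\frac{\Delta_i}z+1+\frac{cm_i}2.$$
Both left sides have $\pi_i$-integral zero. To see this, multiply the derivative of the test function $f$ by smooth cutoffs increasing to one, and apply Lemma 3(a). The integrable function $(z+2)|f'(z)|$ dominates the resulting integrands.

Integrating the two inequalities gives the upper bound in
$$\frac1{c\Delta_i}\le\Delta_i\kappa_i\le\frac{(1+cm_i)(2+cm_i)}{2c\Delta_i}.$$
The lower bound is Jensen's inequality, as in Riou and Honda (2027). For the standard choice $c=1$, the limit of $\mathrm{Reg}_T/\log T$ therefore lies between $\sum_{i\in S}1/\Delta_i$ and $\sum_{i\in S}3/\Delta_i$, however many arms are optimal.

### 7.2 Confidence intervals

The successive losses observed on arm $i\in S$ are i.i.d. with law $F_i$. Let $\hat\mu_i(T)$ be their average at time $T$. Anscombe's theorem (1952) extends the classical central limit theorem to a random sample size whose ratio to a deterministic divergent sequence tends to one in probability. Theorem 8 verifies this condition, so
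$$\sqrt{N_i(T)}\,\big(\hat\mu_i(T)-\mu_i\big)\Longrightarrow\mathrm N\big(0,\operatorname{Var}F_i\big).$$
If the optimal arm is unique, then $N_1(T)/T\to1$ and the same holds for arm $1$. The usual Gaussian confidence intervals are then asymptotically valid for every arm with positive variance, despite the adaptive sampling.

## 8 Conclusion

We have shown that the estimated gaps of Tsallis-INF converge to a product law on every stochastic instance with losses in $[0,1]$. The factors of this law determine the instantaneous regret, the almost sure growth of the pull counts and, through a Poisson equation, their Gaussian fluctuations. The arms interact only through the normaliser, and Lemma 4 shows that this interaction has a summable effect.

It remains to find the best exponent in Theorem 6, and to understand how the constant $b$ depends on the number of arms and on the gaps.

## Appendix A. Proof of Lemma 3

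**Part (a).** As in Lemma 6 of Riou and Honda (2027), the inequality $(1+u)^{-q}\le1-qu+q(q+1)u^2/2$ for $u\ge0$ gives
$$Az^{-q}\le-q\Delta z^{-q-1}+Cz^{-q}\le-z^{-q}+C,\qquad Az=\Delta-z.$$
Apply Dynkin's formula up to the exit time of a compact interval, and then Fatou's lemma. This gives
$$P_t[z^{-q}]\le z^{-q}+C,\qquad P_t[z]\le z+C,\tag{15}$$
uniformly in $t$. Letting $t\to\infty$ shows that $\pi(z^{-q})<\infty$.

For $\Phi(z)=z+1/z\ge2$, we have $A\Phi\le-\Phi/2$ outside some compact interval. The hitting time $\tau$ of this interval therefore satisfies $\mathbf P_z(\tau>t)\le\Phi(z)e^{-t/2}$. Split according to whether $\tau>t/2$, and otherwise apply Proposition 2 from time $\tau$. This gives the total variation bound.

As a total variation limit, $\pi$ is invariant. For $f\in\mathcal D$, Dynkin's formula reads
$$P_tf=f+\int_0^tP_uAf\,du,\tag{16}$$
so $\pi(Af)=0$. If $f'\ge0$, it follows that
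$$\int zf'(z)\,\pi(dz)\le\pi(Jf)\le\kappa\int f'(z)\,dz.$$
Approximating $\mathbf 1_I$ by such derivatives gives $\int_Iz\,\pi(dz)\le\kappa|I|$. Hence
$$\pi(I)\le\pi\big((0,|I|^{1/2}]\big)+\kappa|I|^{1/2}\le C|I|^{1/2}.$$

**A differentiability criterion.** Suppose that $v,w$ are Borel functions bounded in absolute value by $C(z^{-q}+z)$, and that
$$P_tv-v=\int_0^tP_uw\,du\qquad\text{for all }t\ge0.\tag{17}$$
We claim that $v$ is locally Lipschitz. If $w$ is continuous, we claim further that $v$ is $C^1$ and $Av=w$.

Let $\psi_t(z)=(z+\mu_*)e^{-t}-\mu_*$ be the flow. As $t\to0$, uniformly for $z$ in compact sets, the probability of a jump before time $t$ is $\lambda(z)t+O(t^2)$, and that of at least two jumps is $O(t^2)$. The first two jumps land in a compact set. By the strong Markov property and (15), these events contribute $O(t)$ and $O(t^2)$ respectively to $P_t|v|$ and $P_t|w|$.

So (17) gives $v(\psi_t(z))-v(z)=O(t)$, locally uniformly. The speed $z+\mu_*$ of the flow is positive, and hence $v$ is locally Lipschitz. Using this continuity in the one-jump term, we get
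$$P_tv(z)=v(\psi_t(z))+tJv(z)+o(t).$$
If $w$ is continuous, the right side of (17) is $tw(z)+o(t)$. Thus $v$ has the continuous left derivative $(Jv-w)/(z+\mu_*)$ everywhere. This proves the claim.

We record the resulting identity, together with its derivative, which is valid when $w$ is $C^1$:
$$(z+\mu_*)v'=Jv-w,\tag{18}$$
$$(z+\mu_*)v''=-\frac2zJv+\lambda(z)\,\mathbf E\big[(1+2cz\ell)v'(z+cz^2\ell)-v'(z)\big]-w'-v'.\tag{19}$$

**Part (b).** By (16), $\partial_t^kP_tf=P_tA^kf$, and each pair $(P_tA^kf,P_tA^{k+1}f)$ satisfies (17). The criterion shows first that all these functions are continuous, and then that they are $C^1$ with $AP_tA^kf=P_tA^{k+1}f$.

Apply (18) with $k=0$ and $k=1$. For $v=P_tf$ and $w=P_tAf$, it gives $z(|v'|+|w'|)\le CB(1+z^{-2})$. Hence
$$(1+z)(|v'|+|w'|)\le CB(1+z^{-3}).$$
Now (19) gives $z|v''|\le CB(1+z^{-5})$, which implies the remaining bound.

**Part (c).** The Cauchy–Schwarz inequality, (15) and part (a) give
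$$|P_t\varphi(z)-\pi(\varphi)|\le C(1+z^{-q})\min\{1,(z+1/z)e^{-\beta t}\}^{1/2}.$$
Integrating in $t$ yields $|h(z)|\le C(1+z^{-q})\log(z+1/z)$. By Fubini's theorem, (17) holds with $v=h$ and $w=\pi(\varphi)-\varphi$. So $h$ is $C^2$ and solves the Poisson equation.

For $z\le1$, equations (18) and (19) bound $h'$ and $h''$ by powers of $1/z$. The same is then true of $\Gamma_k$ and $\Gamma_k'$.

For $z\ge1$, we have $|h(z+cz^2\ell)-h(z)|\le C\log(2+z)$. Thus (18) gives $z|h'|\le C$, and then (19) gives $z|h''|\le C$. The derivative of $h(z+cz^2\ell)-h(z)$ is bounded, uniformly in $\ell$. Therefore
$$|\Gamma_k|+|\Gamma_k'|\le Cz^{-2}\log^k(2+z)\le C.\qquad∎$$

## Appendix B. Proof of Lemma 4

**Derivatives of the normaliser.** For $L\in\mathbb R^K$ and $a>0$, let $x=x(L,a)<\min_kL_k$ solve $\sum_ka^2(L_k-x)^{-2}=1$. This function is smooth. Put $W_k=L_k-x\ge a$, $p_k=a^2/W_k^2$ and $s=\sum_{i\in S}p_i$. On the simplex, define
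$$\omega(p)=\sum_kp_k^{3/2}\in[K^{-1/2},1],\qquad w_k(p)=\frac{p_k^{3/2}}{\omega(p)},$$
$$H_k(p)=\frac3{\omega(p)}\Big[(1-w_k(p))^2+\frac{p_k}{\omega(p)^2}\sum_{j\ne k}p_j^2\Big].$$
The functions $1/\omega$ and $H_k$ are nonnegative and Lipschitz on the whole simplex. Writing $\partial_k=\partial/\partial L_k$, implicit differentiation gives
$$\partial_kx=w_k(p),\qquad\partial_k^2x=-\frac{p_k^2H_k(p)}a,\qquad\partial_ax=-\frac1{\omega(p)}.\tag{20}$$
For the second formula, differentiate the identity $\sum_jW_j^{-3}(\mathbf 1\{j=k\}-\partial_kx)=0$.

Split a round with $I_n=k$ into two moves. First, $L_k$ increases by $\ell_{n,k}/p_{n,k}$, with $a=a_n$. Second, $a$ increases to $a_{n+1}$, a change of at most $Cn^{-1/2}$.

During the first move $W_k$ increases, so $p_k\le p_{n,k}$. Since $0\le w_k\le\sqrt Kp_k^{3/2}$, the normaliser rises by at most $\sqrt K$. Hence, for every $j$ and throughout this move,
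$$W_{n,j}\le W_j+\sqrt K\le(1+\sqrt K/a_1)W_j.$$
During the second move all the $W_j$ increase, and $a^2$ at most doubles. Consequently,
$$s\le Cs_n\quad\text{throughout both moves}.\tag{21}$$

**Part (a).** The preceding observations and (20) give $|D_n|\le C$. In particular, all variables at a fixed round are bounded. Put $g_n=\sum_{i\in S}\Delta_iw_i(p_n)$, so that
$$s_n^{3/2}/C\le g_n\le Cs_n^{3/2}.$$
The first-order term of the first move has conditional mean $\sum_kw_k(p_n)\mu_k=\mu_*+g_n$. Its Taylor remainder lies in $[-C/a_n,0]$, because $p_k\le p_{n,k}$ and the move has length at most $1/p_{n,k}$. The second move contributes a term in $[-Cn^{-1/2},0]$. Thus
$$\mu_*+g_n-Cn^{-1/2}\le\mathbf E_nD_n\le\mu_*+g_n.\tag{22}$$
Since $W_{n+1,k}-W_{n,k}=\hat\ell_{n,k}-D_n$, summation gives $\mathbf EW_{n,k}\le n\Delta_k+C\sqrt n$. This proves (a).

**Part (b).** Let $x^\circ(L,a)$ be the normaliser computed from the arms in $O$ only. Let $p^\circ$ be the corresponding probability vector, extended by zero on $S$. Deleting terms from the defining sum raises its root. Hence
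$$V=x^\circ-x\ge0,\qquad p_k^\circ\ge p_k\quad(k\in O),\qquad|p^\circ-p|=2s.$$
The formulas (20) hold for $x^\circ$ with $p^\circ$ in place of $p$. At the start of round $n$ we therefore have
$$\sum_k\mu_k\,\partial_kV=\mu_*-(\mu_*+g_n)=-g_n.$$

For $k\in O$, the inequalities $p_k^\circ\ge p_k$ and $H_k\ge0$ give
$$a\,\partial_k^2V=p_k^2H_k(p)-(p_k^\circ)^2H_k(p^\circ)\le p_k^2\big(H_k(p)-H_k(p^\circ)\big)\le Cp_k^2\,s.$$
For $k\in S$ we have $a\,\partial_k^2V\le Cp_k^2$. Finally,
$$\partial_aV=\frac1{\omega(p)}-\frac1{\omega(p^\circ)}\le Cs.$$

By (21), the Taylor remainder of $V$ in the first move is at most $Cs_n/a_n$ if $I_n\in O$. It is at most $C/a_n$ if $I_n\in S$, an event of conditional probability $s_n$. The second move raises $V$ by at most $Cs_nn^{-1/2}$. So $V_n=V(\hat L_{n-1},a_n)$ satisfies
$$\mathbf E_nV_{n+1}-V_n\le-g_n+Cs_nn^{-1/2}\le-\frac{g_n}2+Cn^{-3/2}.$$
The last step is Young's inequality with exponents $3/2$ and $3$. As $V_n\ge0$, summation gives $\sum_n\mathbf Eg_n<\infty$, which is (b).

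**Part (c): summability.** Fix $i\in S$, and set
$$\gamma_n=n^{1-\delta},\qquad U_{n,i}=\gamma_n\exp(-W_{n,i}/\gamma_n),\qquad y_n=W_{n,i}/\gamma_{n+1}.$$
The derivative of $\gamma e^{-w/\gamma}$ in $\gamma$ is $(1+w/\gamma)e^{-w/\gamma}$, which increases with $\gamma$. Replacing $\gamma_n$ by $\gamma_{n+1}$ therefore raises $U_{n,i}$ by at most $n^{-\delta}(1+y_n)e^{-y_n}$.

Next, $W_{n,i}$ changes by $\chi_n=\hat\ell_{n,i}-D_n\ge-C$. By (22),
$$\mathbf E_n\chi_n\ge\Delta_i-g_n,\qquad\frac{\mathbf E_n\chi_n^2}{\gamma_{n+1}}\le\frac C{p_{n,i}\gamma_{n+1}}\le Cn^{-\delta}y_n^2.$$
On any half-line bounded below, $e^{-u}\le1-u+Cu^2$ for a suitable $C$. It follows that
$$\begin{aligned}\mathbf E_nU_{n+1,i}-U_{n,i}&\le e^{-y_n}\big(-\Delta_i+g_n+Cn^{-\delta}(1+y_n^2)\big)\\&\le e^{-y_n}\big(g_n-\Delta_i/2\big)+\varepsilon_n,\end{aligned}\tag{23}$$
where
$$\varepsilon_n=\max_{i\in S}\,\sup_{y\ge0}e^{-y}\big(Cn^{-\delta}(1+y^2)-\Delta_i/2\big)_+\le C\exp(-n^{\delta/2}/C).$$
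Summing (23) and using (b) gives $\sum_n\mathbf Ee^{-y_n}<\infty$. On $\{Z_{n,i}\le2n^{-\delta}\}$ we have $y_n\le2$. A union bound over $i$ gives $\sum_n\mathbf P(G_n^c)<\infty$.

**Part (c): the bound at a fixed time.** Let $m$ be large, and let $\tau$ be the first $k\ge m$ at which $G_k(\delta)$ fails. For $m\le k<\tau$ we have $s_k\le Ck^{2\delta-1}$, so $g_k\le\min_{i\in S}\Delta_i/2$. By (23), the conditional increments of $U_k=\sum_{i\in S}U_{k,i}$ are then at most $K\varepsilon_k$.

On $G_m(\delta/2)$ we have $U_m\le Km\exp(-2m^{\delta/2})$, whereas $U_\tau\ge e^{-2}$ if $\tau<\infty$. Optional stopping gives
$$\mathbf P\big(G_m(\delta/2)\cap\{\tau<\infty\}\big)\le e^2K\Big(me^{-2m^{\delta/2}}+\sum_{k\ge m}\varepsilon_k\Big)\le Cm^{-2}.$$
For large $n$, choose the best $m$ in $[n/2,n]$. Then
$$\mathbf P(G_n(\delta)^c)\le\min_{n/2\le m\le n}\mathbf P(G_m(\delta/2)^c)+\frac C{n^2}\le\frac2n\sum_{m\ge n/2}\mathbf P(G_m(\delta/2)^c)+\frac C{n^2}.$$
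This is $o(1/n)$, by the summability already proved, applied with $\delta/2$. ∎

## Appendix C. Proof of Lemma 5

Since $\delta r\le1/4$, the function $f_n$ is Lipschitz, and its one-sided partial derivatives satisfy
$$|\partial_if_n(z)|\le\frac{2Bn^{1/4}}{1+z_i}.\tag{24}$$
We have $\mathbf E_n|Z_n^+-Z_n|=\sum_{i\in S}\mu_i/n$, which gives the first bound in (5).

By (2) and Lemma 4(a), $|Z_{n+1,i}-Z_{n,i}^+|\le C(1+Z_{n,i}^+)/n$. For large $n$, every point $z$ on the segment from $Z_n^+$ to $Z_{n+1}$ thus satisfies $1+z_i\ge(1+Z_{n,i}^+)/2$. By (24),
$$|f_n(Z_{n+1})-f_n(Z_n^+)|\le CBn^{-3/4}.$$
Also $\|f_{n+1}-f_n\|_\infty\le CBn^{-3/4}$, because the two truncation levels differ by at most $1/n$. This proves (5), and hence (6) on $G_n^c$.

Now work on $G_n$. For large $n$,
$$Z_{n+1,i}\ge\frac{2n^{1-\delta}-C}{n+1}\ge n^{-\delta},$$
so the truncations have no effect. Moreover $s_n\le Cn^{2\delta-1}\le Cn^{-3/4}$. By (1) and (2), the jump part is exact:
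$$\mathbf E_nf(Z_n^+)-f(Z_n)=\frac1n\sum_{i\in S}J_if(Z_n).\tag{25}$$

For the remaining part, put
$$Q_n=-\sum_{i\in S}\partial_if(Z_n)\frac{Z_{n,i}+D_n}{n+1},$$
so that $|Q_n|\le CBn^{-3/4}$. If $I_n\in O$, then $Z_n^+=Z_n$, and Taylor's formula gives
$$|f(Z_{n+1})-f(Z_n^+)-Q_n|\le CBn^{-7/4}(1+|Z_n|).$$
If $I_n\in S$, the same difference is at most $CBn^{-3/4}$ by (5), and this event has conditional probability $s_n\le Cn^{-3/4}$.

Finally, Lemma 4(a) gives $|\mathbf E_nD_n-\mu_*|\le Cn^{-1/2}$ on $G_n$. Hence
$$\Big|\mathbf E_nQ_n+\frac1n\sum_{i\in S}(Z_{n,i}+\mu_*)\,\partial_if(Z_n)\Big|\le CBn^{-5/4}.$$
Adding these estimates to (25) proves (6). ∎
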